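# Tractable contextual bandits beyond realizability and below $\sqrt K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based contextual bandit algorithms for general model classes pay a factor $\sqrt K$ on their estimation error, where $K$ is the number of arms. We show that this factor is unnecessary for convex classes, even under misspecification. Suppose the class has estimation rate $n^{-\rho}$ with $\rho>1/2$, in the sense of metric entropy, and let $b$ be its mean squared approximation error under uniformly drawn arms. We give an algorithm with regret $\tilde O(K^{1-\rho}T^{1-\rho/2})+24\sqrt{Kb}\,T$ over $T$ rounds. It makes polynomially many calls to a least squares oracle and does not know $b$. The second term is optimal up to a constant, and the first is optimal up to logarithms when $\rho\ge2/3$. When $\rho<2/3$, the minimax exponent of $K$ is $\rho/2$, and no algorithm with polynomially many oracle calls attains it.

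## 1 Introduction

Contextual bandit algorithms are easiest to build when their only access to a reward model is through regression. Since the model class is rarely correct, their regret has a variance term, due to estimation, and a bias term, due to misspecification. Krishnamurthy, Hadad and Athey (2021a) bounded both terms for convex classes. In this work we improve both and determine their minimax order.

We study the stochastic setting. The pairs $(x_t,r_t)$ are iid, with context $x_t\sim D_{\mathcal X}$ and rewards $r_t\in[0,1]^K$ indexed by a set $\mathcal A$ of $K\ge2$ arms. In round $t$ the algorithm sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$. Write $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$ and $\pi^*(x)\in\arg\max_af^*(x,a)$. The cumulative regret is
$$R_T:=\sum_{t=1}^T \big(r_t(\pi^*(x_t))-r_t(a_t)\big).$$

Three groups of algorithms are relevant.

- Agnostic algorithms (Agarwal et al., 2014) need no reward model, but they solve classification problems that are usually intractable.
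- Algorithms for linear and kernel models (Chu et al., 2011; Valko et al., 2013) depend only logarithmically on $K$, but they need explicit features or a kernel.
- Reductions to regression (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) handle general classes, at the price of a factor $\sqrt K$.

Our algorithm belongs to the third group. It uses regression to discover enough linear structure to recover part of the advantage of the second.

### 1.1 The problem with least squares when there are many arms

Least squares controls an average over arms, while a decision depends on a maximum over arms. An estimate with mean squared error $\xi$ may place all of its error on one arm per context. That arm is then wrong by $\sqrt{K\xi}$, which is the per-round regret in the usual analyses.

Misspecification can be amplified twice. Suppose each arm has its own model, and only one arm is misspecified, with mean squared error $\sigma^2$. Under uniformly drawn arms the error is $b=\sigma^2/K$. An algorithm that favors this arm sees error $\sigma^2$ in its own data, and the usual analyses then charge $\sqrt K\sigma$ per round. Our bound charges $24\sigma$.

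### 1.2 Related work on misspecification and the number of arms

The table compares the closest results. It omits logarithms and the complexity of the class, and $\epsilon$ is the fraction of rounds that Epsilon-FALCON spends on uniform exploration.

| Algorithm | Variance term | Bias term |
|---|---|---|
| Epsilon-FALCON (Krishnamurthy et al., 2021a) | $\sqrt K\,T^{1-\rho/2}$ | $(K\sqrt b\,\epsilon^{-\rho/4}+\epsilon)T$ |
| Safe-FALCON (Krishnamurthy et al., 2021b) | $\sqrt K\,T^{1-\rho/2}$ | $\sqrt{KB}\,T$ |
| This work | $K^{1-\rho}\,T^{1-\rho/2}$ | $\sqrt{Kb}\,T$ |

Here $B$ is the largest approximation error over action selection kernels induced by the class. It satisfies $b\le B\le Kb$, and $B=Kb$ in the example above. Foster et al. (2020) obtain a bound of the same form with online oracles, measuring the error at the worst arm of each context.

Foster and Rakhlin (2020) identify the minimax exponent of $T$ from metric entropy and set aside the dependence on $K$. Qin and Zhang (2026) replace $K$ by a per-context complexity, which can still be of order $K$ for the classes studied here. They measure misspecification in the supremum norm, as do Takemura et al. (2021) for linear models.

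We borrow several ideas.

- Removing a subspace to reduce Gaussian width, by means of $K$-convexity, is classical (Pisier, 1989, Chapter 9). We compute such a subspace by regression and control it by an offset complexity (Liang et al., 2015).
- Our pruning step follows Dunagan and Vempala (2004).
- Our linear correction is in the spirit of residual balancing (Athey et al., 2018). Trading variance for bias to withstand a change of distribution appears for kernels in Ma et al. (2023).
- Elimination in layers goes back to Auer (2002), and the exchangeability argument to Haussler et al. (1994).

## 2 Main results

Let $\mathcal F$ be a convex class of functions $\mathcal X\times\mathcal A\to[0,1]$ whose restrictions to finite sets are closed. Its approximation error is
$$b:=\inf_{f\in\mathcal F}\ \mathbb E_{x\sim D_{\mathcal X}}\,\mathbb E_{a\sim\mathrm{Unif}(\mathcal A)}\big[(f(x,a)-f^*(x,a))^2\big].$$
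A *regression oracle* takes context-arm pairs $z_i$ with real labels $y_i$ and returns a minimizer of $\sum_i(f(z_i)-y_i)^2$ over $\mathcal F$. The notation $\tilde O$ hides powers of $\Lambda:=\ln(eKT/\delta)$, where $\delta\in(0,1)$ is the confidence parameter. We take $T$ as known; restarting with doubling horizons removes this requirement.

**Algorithm:** Our algorithm, Linearized Elimination, runs in epochs of doubling length. In epoch $m$ it plays only arms from a surviving set $S_m(x)$. It estimates their rewards with tolerance $2^{-m}$ and then discards the arms that look clearly worse.

The estimates come from a prediction rule that may abstain. After a block of uniform exploration, the rule typically answers for at least half of the arms. The next block explores only the remaining arms, each twice as often, and so on. Appendix A.2 gives the full description.

**Computational tractability:** The prediction rule uses linear algebra and convex quadratic programs over $\mathcal F$. These programs reduce to the regression oracle (Appendix D). The numbers of oracle calls and of matrix operations are polynomial in $K$, $T$ and $\ln(1/\delta)$.

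**Theorem 1 (Linear case).** *Suppose $\mathcal F$ lies in a linear space of dimension $d$. With probability at least $1-\delta$, Linearized Elimination has*
$$R_T\le\tilde O\big(\sqrt{dT}\big)+24\sqrt{Kb}\,T.$$

The first term matches, up to logarithms, the rate of specialized linear algorithms under realizability. The second requires no tuning and no test for misspecification. The surviving sets are nested, so once they contain only good arms, later estimation errors cannot bring bad arms back.

**Understanding the prediction rule:** We fit an enlarged copy of $\mathcal F-\mathcal F$ to pure Gaussian noise many times. The correlation between the fits and the noise singles out a subspace, whose dimension is of some order $d_\star$. Outside this subspace, the class has Gaussian width only $\tilde O(d_\star/K)$.

We use least squares outside the subspace and a linear estimator inside it. With $n$ observations, the least squares part has mean squared error $\tilde O(d_\star/(Kn))$ beyond the approximation error, so it can afford a factor $K$. The linear part has variance of order $d_\star/n$ on average. It is sub-Gaussian, so maximizing it over arms of low leverage costs only a logarithm. The rule abstains on the other arms.

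**General classes of outcome models:** We express the estimation rate through metric entropy. Let $N(\mathcal F,L_2(P),u)$ be the number of $L_2(P)$ balls of radius $u$ needed to cover $\mathcal F$.

**Assumption 1 (Main assumption).** *There are known $\rho\in(1/2,1]$, $\rho'\ge0$ and $\mathrm{comp}\ge1$ such that the rate $\xi(n):=\mathrm{comp}\cdot\ln^{\rho'}(en)/n^\rho$ satisfies*
$$\ln N\big(\mathcal F,L_2(P),\sqrt{\xi(n)}\big)\le n\,\xi(n)$$
*for all integers $n\ge1$ and all finitely supported distributions $P$ on $\mathcal X\times\mathcal A$.*

Krishnamurthy et al. (2021a) state their assumption in terms of excess risk. Assumption 1 covers the linear, VC, convex hull and entropy classes that they treat. For classes with values in $[1/4,3/4]$, it also follows from their assumption when that is imposed for every data distribution (Appendix C).

**Theorem 2 (Main result).** *Suppose $\mathcal F$ is convex and Assumption 1 holds. With probability at least $1-\delta$, Linearized Elimination has*
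$$R_T\le C\,\Lambda^{4+\rho'/2}\,K^{1-\rho}\sqrt{T^{2-\rho}\,\mathrm{comp}}\;+\;24\sqrt{Kb}\,T,$$
*where $C$ depends only on $\rho$ and $\rho'$.*

In each of the following examples the bias term is $24\sqrt{Kb}\,T$.

*Example 1.* If $\mathcal F$ has VC-subgraph dimension $v$, the variance term is $\tilde O(\sqrt{vT})$.

*Example 2.* If $\mathcal F$ is the closed convex hull of a class with covering numbers $O(u^{-v})$, then for fixed $v$ it is $\tilde O\big(K^{\frac{v}{2+2v}}T^{\frac{2+3v}{4+4v}}\big)$.

*Example 3.* If the empirical entropy is $O(u^{-p})$ with $0<p<2$, it is $\tilde O\big(K^{\frac p{2+p}}T^{\frac{1+p}{2+p}}\big)$.

**Optimality:** Let $\kappa:=\min\{1-\rho,\rho/2\}$ and $p:=2(1-\rho)/\rho$. The next two theorems take $\rho'=1$ and are proved in Appendix E.

**Theorem 3 (Minimax regret).** *Let $0\le\beta\le1/(16K)$, and suppose $K\le \mathrm{comp}\cdot K^{2\kappa}T^{1-\rho}/\ln(2K)\le T$. For every algorithm there are a convex class satisfying Assumption 1 and an instance with $b\le\beta$ on which*
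$$\mathbb E R_T\ge\frac1{100}\left(K^{\kappa}\sqrt{\frac{T^{2-\rho}\,\mathrm{comp}}{\ln(2K)}}+\sqrt{K\beta}\,T\right).$$
*Conversely, with unlimited computation, regret $\tilde O(K^\kappa\sqrt{T^{2-\rho}\mathrm{comp}})+O(\sqrt{Kb}\,T)$ is attainable with probability at least $1-\delta$.*

For $\rho<1$, the side condition holds for all large $T$. Thus Theorem 2 is minimax optimal up to logarithms when $\rho\ge2/3$. Below that threshold, the minimax rate is out of reach of regression oracles.

**Theorem 4 (Limits of regression oracles).** *Let $1/2<\rho<2/3$ and $\kappa_0:=\frac\rho2\big(1+\frac{p(p-1)}2\big)$. Consider an algorithm that accesses $\mathcal F$ only through $\mathrm{poly}(K,T)$ calls to a regression oracle, possibly weighted. For no $\kappa'<\kappa_0$ can it guarantee $\mathbb ER_T\le\tilde O(K^{\kappa'}\sqrt{T^{2-\rho}\mathrm{comp}})$ on all realizable instances with a convex class satisfying Assumption 1.*

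In this range, $\kappa_0>\rho/2$ and $(1-\rho)-\kappa_0=\rho(p-1)(2-p)/4\le1/24$.

## 3 Discussion

Convexity has mainly served as a technical condition in regression-based bandit algorithms. Our results show that it also lowers the cost of many arms by a polynomial factor. This gain is compatible with the optimal cost of unknown misspecification.

**More general classes.** Convexity cannot be dropped. Finite classes have $\rho=1$ and can force regret proportional to $\sqrt K$ (Agarwal et al., 2012; see also Lemma 9). Safe-FALCON still covers nonconvex classes, rates with $\rho\le1/2$, and rates that hold only for a particular data distribution.

**Computation.** Our logarithmic factors are larger than those of the FALCON family, and we use polynomially rather than logarithmically many oracle calls. For $\rho<2/3$, we have located the best tractable exponent of $K$ only to within $1/24$.

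## A Detailed setup

### A.1 Preliminaries

Constants $C$ depend only on $\rho$ and $\rho'$, and may change between lines. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $g$ is a standard Gaussian vector in $\mathbb R^n$. Define the effective dimension
$$d_\star:=K^2T\,\xi(K^2T)\ge1.$$

We use three known facts about an arbitrary seminorm $\nu$ on $\mathbb R^n$.

**(F1)** If $\varphi:\mathbb R^n\to\mathbb R^n$ is square integrable under the Gaussian measure and $M=\mathbb E[\varphi(g)g^\top]$, then
$$\mathbb E\,\nu(Mg)\le C\ln(en)\,\big(\mathbb E\,\nu(\varphi(g))^2\big)^{1/2}.$$
This is Pisier's bound on the Gaussian $K$-convexity constant (Pisier, 1989, Theorem 2.5, with John's theorem), applied to the quotient by the kernel of $\nu$.

**(F2)** For every $n\times n$ matrix $M$, $\mathbb E\,\nu(Mg)\le\|M\|\,\mathbb E\,\nu(g)$. This follows from Jensen's inequality after adding an independent Gaussian vector to $Mg$.

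**(F3)** If $\zeta$ has independent centered coordinates, each ranging over an interval of length 2, then $\mathbb E\,\nu(\zeta)\le\sqrt{2\pi}\,\mathbb E\,\nu(g)$. This follows from symmetrization, contraction, and the comparison of Rademacher and Gaussian averages.

We add a null point $\bot$, at which $f^*$ and every $f\in\mathcal F$ are zero. For $z_1,\dots,z_n\in(\mathcal X\times\mathcal A)\cup\{\bot\}$, let
$$\mathcal C:=\{(f(z_i))_{i\le n}:f\in\mathcal F\},\qquad \mathcal G:=\mathcal C-\mathcal C,\qquad\|v\|_{\mathcal G}:=\max_{w\in\mathcal G}\langle v,w\rangle.$$
Then $\|\cdot\|_{\mathcal G}$ is a seminorm and $\|v\|_{\mathcal G}\le\sqrt n\|v\|$. Given an integer $k\ge1$, let $u(g)$ be the Euclidean projection of $g$ onto $k\mathcal G$.

### A.2 Algorithm

**The routine Fit.** Its inputs are points $z_1,\dots,z_n$, labels $y\in[0,2]^n$, an integer $k$, and a tolerance $\epsilon$. It permutes the data uniformly at random, performs the steps below, and undoes the permutation.

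1. Draw $N_0=4(kn)^4$ standard Gaussian vectors $g_j$. Compute $\tilde u_j$ with $\|\tilde u_j-u(g_j)\|\le1/(2kn^{3/2})$, and set $\hat A=N_0^{-1}\sum_j\tilde u_jg_j^\top$.
2. Let $V$ be the span of the left singular vectors of $\mathrm{Id}-\hat A$ with singular value below $1/2$. Let the columns of $\Phi$ be an orthonormal basis of $V$, and let $\phi_i^\top$ be the rows of $\Phi$.
3. Put $\lambda=(kn)^{-2}$, $\eta=\epsilon^2/(2\ln(2kn))$ and $\Sigma_I=\lambda\,\mathrm{Id}+\sum_{i\in I}\phi_i\phi_i^\top$. Start from $I=[n]$. While some $i\in I$ has $\phi_i^\top\Sigma_I^{-1}\phi_i>\eta$, remove the first such $i$.
4. Let $P_I$ be the projection onto the coordinates in $I$. Set $H=P_I\Phi\Sigma_I^{-1}\Phi^\top P_I$ and $\bar H=P_I-H$. Find $\hat c\in\mathcal C$ minimizing $\|\bar H(y-c)\|^2$ up to an additive $1/k$.
5. Return $I$ and $\hat\mu=\hat c+H(y-\hat c)$, with coordinates clipped to $[0,1]$.

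The objects $V$, $I$ and $H$ do not depend on $y$.

**A block.** A block of epoch $m$ lasts $n$ rounds and is given lists $U(x)\subseteq S_m(x)$ of at most $k$ arms. In its $t$-th round, draw a uniform position in $[k]$ and a fair coin $s_t\in\{0,1\}$.

- If that position of $U(x_t)$ holds an arm $a$, play it and record $z_t=(x_t,a)$ and $y_t=2s_tr_t(a)$.
- Otherwise, play any arm of $S_m(x_t)$ and record $z_t=\bot$ and $y_t=0$.

Afterwards, draw and store one random seed for Fit. To predict at $(x,a)$, replace $(z_n,y_n)$ by $((x,a),0)$ and run Fit with this seed. The block *answers* $\hat\mu_n$ if $n\in I$, and abstains otherwise.

**A sweep.** A sweep consists of $L=\lfloor\log_2K\rfloor+1$ blocks. Block $l$ uses $k_l=\lfloor K/2^{l-1}\rfloor$ and lists $U_l$, starting from $U_1=S_m$.

If block $l$ abstains on at most $k_l/2$ arms of $U_l(x)$, these arms form $U_{l+1}(x)$. Otherwise the sweep *fails at $x$*, and $U_{l+1}(x)=\emptyset$. The sweep's estimate for an arm is the answer it received while listed, or zero if it received none. Since $k_L=1$, every arm of $S_m(x)$ is answered unless the sweep fails at $x$.

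**Linearized Elimination.** Let $\tau=\lceil\sqrt{d_\star T}\rceil$, let $J$ be the smallest odd integer that is at least $8\ln(2T^2/\delta)$, and let $S_1\equiv\mathcal A$. For $m=1,2,\dots$, until round $T$:

1. Run $J$ sweeps with tolerance $\epsilon_m=2^{-m}$ and block length $n_m=2^m\tau$.
2. Let $\hat f_m(x,a)$ be the median of their estimates.
3. Set $S_{m+1}(x)=\{a\in S_m(x):\hat f_m(x,a)\ge\max_{a'\in S_m(x)}\hat f_m(x,a')-4\epsilon_m\}$.

All sets and estimates are evaluated from the stored data when a context arrives.

## B Proofs

### B.1 Overview of the proof for Theorem 2

- Lemmas 1 and 2 show that $V$ is small and that $\mathcal G$ has small Gaussian width outside $V$.
- Lemma 3 bounds the abstentions and errors of Fit on fixed points.
- Lemmas 4 to 6 transfer these bounds to a fresh context, for all surviving arms at once.
- Lemma 7 bounds the regret of the worst surviving arm.

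Only completed blocks are used for prediction. We therefore assume $n\le T$ and $k\le K$ throughout.

### B.2 Finding a linear subspace

Define $\Psi(g):=\max_{v\in k\mathcal G}\{2\langle g,v\rangle-\|v\|^2\}$. The maximizer is $u(g)$.

**Lemma 1 (Fitting noise).** $\mathbb E\Psi(g)\le Cd_\star$.

*Proof.* For $j\ge0$ put $d_j=d_\star2^{-j\rho}(1+j)^{\rho'}$, so that $K^2T\,\xi(2^jK^2T)\le d_j$. Apply Assumption 1 with sample size $2^jK^2T$ to the empirical distribution of the non-null points. Since $k^2n\le K^2T$, the set $k\mathcal G$ has a Euclidean cover of radius $r_j=2\sqrt{d_j}$ and log-size at most $h_j=2^{j+1}d_j$.

For $v\in k\mathcal G$, let $v_j$ be a nearest center at level $j$. Since $\|v\|^2\ge\|v_0\|^2/2-r_0^2$,
$$2\langle g,v\rangle-\|v\|^2\le r_0^2+\Big(2\langle g,v_0\rangle-\tfrac12\|v_0\|^2\Big)+2\sum_{j\ge1}\langle g,v_j-v_{j-1}\rangle.$$
For each fixed $v_0$, the bracketed variable $X$ satisfies $\mathbb Ee^{X/4}=1$. Its maximum over $v_0$ therefore has expectation at most $4h_0$. The Gaussian maximal inequality now gives
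$$\mathbb E\Psi\le r_0^2+4h_0+2\sum_{j\ge1}(r_j+r_{j-1})\sqrt{2(h_j+h_{j-1})}\le Cd_\star\sum_{j\ge0}2^{j(1/2-\rho)}(1+j)^{\rho'}.$$
The series converges because $\rho>1/2$. ∎

**Lemma 2 (Small width outside a small subspace).** *Let $Q$ be the projection onto $V^\perp$, and let $g$ be independent of $V$. Then*
$$\mathbb E\dim V\le Cd_\star,\qquad\mathbb E\|Qg\|_{\mathcal G}\le C\Lambda d_\star/k.$$

*Proof.* Write $u=u(g)$. The optimality condition for a projection says that $\langle g-u,v\rangle\le\langle g-u,u\rangle$ for all $v\in k\mathcal G$. Hence $k\|g-u\|_{\mathcal G}=\langle g-u,u\rangle$, and
$$\Psi=2k\|g-u\|_{\mathcal G}+\|u\|^2.\tag{1}$$
Since $\nabla\Psi=2u$, the Gaussian Poincaré inequality and (1) give $\operatorname{Var}\Psi\le4\mathbb E\Psi$. By Lemma 1, $(\mathbb E\Psi^2)^{1/2}\le Cd_\star$.

Let $A=\mathbb E[ug^\top]$. Bessel's inequality and (1) give $\|A\|_F^2\le\mathbb E\|u\|^2\le Cd_\star$. Applying (F1) to $\varphi(g)=g-u(g)$ and using (1) again, we get
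$$\mathbb E\|(\mathrm{Id}-A)g\|_{\mathcal G}\le C\Lambda d_\star/k.\tag{2}$$

Next let $\Delta=\|\hat A-A\|_F$. Because $\|u\|^2\le k^2n$, the sampling and optimization errors in step 1 satisfy
$$\mathbb E\Delta^2\le\frac{2k^2n^2}{N_0}+\frac{2n}{4k^2n^3}=\frac1{(kn)^2}.$$
Each unit singular vector $e$ selected in step 2 has $\|e-\hat A^\top e\|<1/2$, and so $\|\hat A^\top e\|>1/2$. These vectors are orthonormal. Therefore $\dim V\le4\|\hat A\|_F^2\le8\|A\|_F^2+8\Delta^2$, which proves the first claim.

The singular value decomposition gives $Q=(\mathrm{Id}-\hat A)M$ for a matrix $M$ with $\|M\|\le2$. By (F2),
$$\mathbb E_g\|Qg\|_{\mathcal G}\le2\,\mathbb E_g\|(\mathrm{Id}-\hat A)g\|_{\mathcal G}\le2\,\mathbb E\|(\mathrm{Id}-A)g\|_{\mathcal G}+2n\Delta.$$
Taking expectations and using (2) proves the second claim. ∎

### B.3 Guarantees for the prediction rule

**Lemma 3 (Accuracy on fixed points).** *Suppose the labels $y_i\in[0,2]$ are independent with means $\mu_i\in[0,1]$. For every $c\in\mathcal C$, the output of Fit satisfies*
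$$\mathbb E[n-|I|]\le C\Lambda^2d_\star/\epsilon^2,\tag{3}$$
$$\mathbb E\sum_{i\in I}(|\hat\mu_i-\mu_i|-\epsilon)_+^2\le\mathbb E\sum_{i\in I}(c_i-\mu_i)^2+C\Lambda d_\star/k.\tag{4}$$

*Proof.* Removing $i$ multiplies $\det\Sigma_I$ by $1-\phi_i^\top\Sigma_I^{-1}\phi_i\le e^{-\eta}$. The determinant starts at $(1+\lambda)^{\dim V}$ and is always at least $\lambda^{\dim V}$. So there are at most $\dim V\cdot\ln(1+1/\lambda)/\eta$ removals, and Lemma 2 gives (3).

Now condition on the seed. We have $0\preceq H\preceq P_I$ and $0\preceq\bar H\preceq P_I$. Also, $\bar H\Phi=\lambda P_I\Phi\Sigma_I^{-1}$, whose singular values have the form $\lambda s/(\lambda+s^2)\le\sqrt\lambda$. Thus $\|(\mathrm{Id}-Q)\bar H\|\le\sqrt\lambda$.

Let $\zeta=y-\mu$. Apply (F3), split $\bar H^2g$ along $V^\perp$ and $V$, and use (F2) on the first part. This gives
$$\mathbb E\|\bar H^2\zeta\|_{\mathcal G}\le\sqrt{2\pi}\,\big(\mathbb E_g\|Qg\|_{\mathcal G}+n\sqrt\lambda\big),\qquad n\sqrt\lambda=1/k.\tag{5}$$
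Expanding $\|\bar H(y-\hat c)\|^2\le\|\bar H(y-c)\|^2+1/k$ and using $\hat c-c\in\mathcal G$ yields
$$\|\bar H(\hat c-\mu)\|^2\le\|P_I(c-\mu)\|^2+2\|\bar H^2\zeta\|_{\mathcal G}+1/k.\tag{6}$$

Before clipping, $P_I(\hat\mu-\mu)=\bar H(\hat c-\mu)+H\zeta$. Clipping cannot increase an error, and it bounds every error by one. Hence, for $i\in I$,
$$(|\hat\mu_i-\mu_i|-\epsilon)_+^2\le(\bar H(\hat c-\mu))_i^2+\mathbb 1\{|(H\zeta)_i|>\epsilon\}.$$
Step 3 ensures that $\sum_jH_{ij}^2\le H_{ii}\le\eta$. By Hoeffding's inequality, the indicator has expectation at most $2e^{-\epsilon^2/(2\eta)}=1/(kn)$. Sum over $i\in I$, apply (5) and (6), and average over the seed using Lemma 2. ∎

In the next two lemmas, expectations are conditional on the history before the block or sweep. They include a fresh context $x\sim D_{\mathcal X}$.

**Lemma 4 (Accuracy of a block).** *Let $Y(x)\subseteq U(x)$ be the arms that a block answers, and let $\hat f(x,a)$ be its answers. For every $f\in\mathcal F$,*
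$$\mathbb E|U(x)\setminus Y(x)|\le\frac{Ck\Lambda^2d_\star}{n\epsilon^2},$$
$$\mathbb E\sum_{a\in Y(x)}\big(|\hat f-f^*|(x,a)-\epsilon\big)_+^2\le2\,\mathbb E\sum_{a\in Y(x)}(f-f^*)^2(x,a)+\frac{C\Lambda d_\star}n.$$

*Proof.* Consider running Fit on the unmodified data of the block. Given the points, the labels are independent with means $f^*(z_i)$. Put $\ell_i=\mathbb 1\{i\in I\}(|\hat\mu_i-f^*(z_i)|-\epsilon)_+^2$.

The data are iid and Fit permutes them at random. So the triples $(z_i,\mathbb 1\{i\in I\},\ell_i)$ are identically distributed, and Lemma 3 gives
$$\Pr(n\notin I)\le\frac{C\Lambda^2d_\star}{n\epsilon^2},\qquad\mathbb E\ell_n\le\mathbb E\big[\mathbb 1\{n\in I\}(f-f^*)^2(z_n)\big]+\frac{C\Lambda d_\star}{kn}.$$

Let $\ell_n'$ be the same loss when $y_n$ is replaced by zero. This replacement does not change $I$. The variable $\ell'_n$ is independent of $s_n$, and it equals $\ell_n$ when $s_n=0$. Hence $\mathbb E\ell'_n\le2\,\mathbb E\ell_n$.

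The modified run is exactly the block's prediction at $z_n$, and $z_n$ is independent of the prediction rule. Moreover, for any function $\psi$ with $\psi(\bot)=0$,
$$\mathbb E\psi(z_n)=\frac1k\,\mathbb E\sum_{a\in U(x)}\psi(x,a).$$
Discard the nonnegative contributions of $\bot$ to $\Pr(n\notin I)$ and $\mathbb E\ell'_n$, and multiply by $k$. ∎

### B.4 Bounding the error over all surviving arms

For an estimate $\hat f$ in epoch $m$, define its *excess error* at $x$ as
$$\Big(\max_{a\in S_m(x)}|\hat f(x,a)-f^*(x,a)|-\epsilon_m\Big)_+.$$

**Lemma 5 (Accuracy of a sweep).** *If $o(x)$ is the excess error of a sweep in epoch $m$, then*
$$\Pr(\text{failure at }x)\le\frac{C\Lambda^3d_\star}{n_m\epsilon_m^2},\qquad\mathbb E\big[o(x)^2\,\mathbb 1\{\text{no failure at }x\}\big]\le2Kb+\frac{C\Lambda^2d_\star}{n_m}.$$

*Proof.* The first bound follows from Lemma 4, Markov's inequality, and a union bound over the $L\le C\Lambda$ blocks.

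For the second, let $Y_l(x)$ be the arms answered by block $l$. These sets are disjoint, and they cover $S_m(x)$ when there is no failure. Bound the squared maximum by the sum of squares, and apply Lemma 4 to each block with the same $f$. By disjointness, the approximation terms add up to at most $2\,\mathbb E\sum_{a\in\mathcal A}(f-f^*)^2(x,a)$. Its infimum over $f$ is $2Kb$. ∎

**Lemma 6 (Accuracy of an epoch).** *Let $o_m$ be the excess error of $\hat f_m$. With probability at least $1-\delta/2$, every completed epoch $m$ has a set $B_m\subseteq\mathcal X$ with*
$$D_{\mathcal X}(B_m)\le\frac{C\Lambda^3d_\star}{n_m\epsilon_m^2},\qquad\mathbb E_x\big[o_m(x)^2\,\mathbb 1\{x\notin B_m\}\big]\le16Kb+\frac{C\Lambda^2d_\star}{n_m}.$$

*Proof.* Given the history before epoch $m$, its sweeps are iid. For fixed $x$, let $q(x)$ be the probability that a sweep fails at $x$, and let $\beta(x)=\mathbb E[o(x)^2\mathbb 1\{\text{no failure at }x\}]$. Call a sweep *poor at $x$* if it fails there or has $o(x)^2>8\beta(x)$.

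If $q(x)\le1/8$, each sweep is poor at $x$ with probability at most $1/4$. By Hoeffding's inequality, a majority are then poor with probability at most $e^{-J/8}\le\delta/(2T^2)$.

Let $B'$ be the set of contexts with $q(x)\le1/8$ and a poor majority. By Fubini's theorem and Markov's inequality, $D_{\mathcal X}(B')\le1/T$ with probability at least $1-\delta/(2T)$.

Put $B_m=B'\cup\{q>1/8\}$. Its measure is then at most $1/T+8\,\mathbb E_xq(x)$. Outside $B_m$, the median satisfies $o_m(x)^2\le8\beta(x)$. Apply Lemma 5, and take a union bound over at most $T$ epochs. ∎

### B.5 Bounding true regret

Let $W_m(x):=\max_{a\in\mathcal A}f^*(x,a)-\min_{a\in S_m(x)}f^*(x,a)$. This quantity is nonincreasing in $m$. Set $\epsilon_0=1$.

**Lemma 7 (Regret of the worst surviving arm).** *For all $j\ge0$, all $x$, and any sets $B_1,\dots,B_j$,*
$$W_{j+1}(x)\le8\epsilon_j+\sum_{m=1}^j\Big(16\epsilon_m\mathbb 1\{x\in B_m\}+\frac{o_m(x)^2}{2\epsilon_m}\mathbb 1\{x\notin B_m\}\Big).$$

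*Proof.* Fix $x$ and let $v_m=\max_{a\in S_m(x)}f^*(x,a)$. All errors in epoch $m$ are at most $\epsilon_m+o_m$. We will use the inequality $2o_m-2\epsilon_m\le o_m^2/(2\epsilon_m)$.

If a best arm of $S_m(x)$ is discarded, some survivor has an estimate larger by more than $4\epsilon_m$. In every case, therefore,
$$v_m-v_{m+1}\le(2o_m-2\epsilon_m)_+\le o_m^2/(2\epsilon_m).$$
Every survivor has true value at least $v_m-6\epsilon_m-2o_m\ge v_m-8\epsilon_m-o_m^2/(2\epsilon_m)$. Together, these bounds give
$$W_{j+1}\le8\epsilon_j+\sum_{m\le j}\frac{o_m^2}{2\epsilon_m},\tag{7}$$
which also holds for $j=0$.

This proves the lemma if $x$ lies in no $B_m$. Otherwise, let $i\le j$ be the first index with $x\in B_i$. Use $W_{j+1}\le W_i$ and apply (7) with $i-1$ in place of $j$. ∎

### B.6 Proof of Theorem 2

We may assume $Kb\le1$, since otherwise the claim is trivial. Work on the event of Lemma 6. There are at most $C\Lambda$ epochs, and $n_m\epsilon_m=\tau$. If epoch $m+1$ is reached and $0\le j\le m$, then Lemmas 6 and 7 give
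$$\mathbb E_xW_{m+1}\le\mathbb E_xW_{j+1}\le8\epsilon_j+\frac{16Kb}{\epsilon_j}+\frac{C\Lambda^4d_\star}\tau.$$

Choose the largest $j\le m$ with $\epsilon_j\ge\sqrt{Kb}$. If $j=m$, the first two terms total at most $8\epsilon_m+16\sqrt{Kb}$. Otherwise $\epsilon_j/\sqrt{Kb}\in[1,2)$, and they total at most $24\sqrt{Kb}$. Hence
$$\mathbb E_xW_{m+1}\le8\epsilon_m+24\sqrt{Kb}+C\Lambda^4d_\star/\tau.$$

In each round of epoch $m+1$, the conditional expected regret is at most $\mathbb E_xW_{m+1}$. That epoch has at most $JLn_{m+1}$ rounds, so the term $8\epsilon_m$ contributes at most $16JL\tau$ over the epoch.

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, $R_T$ exceeds the sum of the conditional expected regrets by at most $\sqrt{2T\ln(2/\delta)}$. On both events,
$$R_T\le24\sqrt{Kb}\,T+C\Lambda^3\tau+\frac{C\Lambda^4d_\star T}\tau+\sqrt{2T\ln(2/\delta)}\le24\sqrt{Kb}\,T+C\Lambda^4\sqrt{d_\star T}.$$
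Substituting $d_\star=\mathrm{comp}\cdot(K^2T)^{1-\rho}\ln^{\rho'}(eK^2T)$ completes the proof. ∎

## C Learning rates

A $[0,1]$-valued subset of a $d$-dimensional linear space has covering numbers at most $(1+2/u)^d$. Assumption 1 then holds with $\rho=\rho'=1$ and $\mathrm{comp}=2d$, so Theorem 2 implies Theorem 1.

An entropy bound $O(u^{-p})$ gives $\rho=2/(2+p)$, which is Example 3. A VC-subgraph class of dimension $v$ has entropy $O(v\ln(2/u))$. The convex hull in Example 2 has entropy $O(u^{-2v/(v+2)})$. For these two bounds, see van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.6.9).

The assumption of Krishnamurthy et al. (2021a), when imposed for every data distribution, implies the hypothesis of the next lemma after a constant change in $\mathrm{comp}$. The argument is standard (see Yang and Barron, 1999).

**Lemma 8 (From risk to entropy).** *Suppose $\mathcal F$ is convex with values in $[1/4,3/4]$. Suppose that for every $n$, every finitely supported $P$ and every $f\in\mathcal F$, least squares on $n$ samples with Bernoulli$(f)$ labels has squared $L_2(P)$ error at most $\xi(n)$ with probability at least $3/4$. Then Assumption 1 holds with $\xi(n)$ replaced by $C\xi(n)\ln(en)$.*

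*Proof.* Let $r=3\sqrt{\xi(n)}$. Consider an $r$-separated subset of $\mathcal F$ inside a ball of radius $2r$ centered in $\mathcal F$. Least squares identifies the true member with probability at least $3/4$, while the pairwise divergences are at most $Cnr^2$. By Fano's inequality, the subset has log-size at most $Cn\xi(n)$.

Shrinking toward the center, which convexity allows, gives the same bound at every scale larger than $r$. Refining a cover through $O(\ln(en))$ dyadic scales proves the claim. ∎

## D Solving the regression problems

One oracle call computes the Euclidean projection onto $\mathcal C$. For a convex function with $\beta$-Lipschitz gradient on a convex set of diameter $\Delta$, projected gradient descent has suboptimality at most $\beta\Delta^2/(2t)$ after $t$ steps.

For step 1 of Fit, minimize $\|g-k(c-c')\|^2$ over $\mathcal C\times\mathcal C$. Here $\beta=4k^2$ and $\Delta^2\le2n$. The suboptimality is at least $\|k(c-c')-u(g)\|^2$, so $O((kn)^4)$ steps suffice. For step 4, $\beta\le2$ and $\Delta^2\le n$, so $kn$ steps suffice.

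Evaluating all stored sweeps at a new context takes $O(KJ\Lambda)$ runs of Fit. Each run uses only stored points and labels, so there is no recursion. The total cost is polynomial, counting exact matrix operations.

## E Limits on the dependence on the number of arms

### E.1 Proof of Theorem 3

We start with the usual hard instance (see Agarwal et al., 2012).

**Lemma 9 (One good arm per context).** *Take $M$ equally likely contexts and Bernoulli rewards. In each context, one independently and uniformly chosen arm has mean $1/2+h$, and the others have mean $1/2$. If $h\le\min\{\frac14,\frac18\sqrt{MK/T}\}$, then every algorithm has expected regret at least $hT/4$, on average over the good arms.*

*Proof.* Fix a context $x$ and the good arms of the other contexts. Let $P_a$ be the law when $a$ is good at $x$, and let $P_0$ be the law when no arm is. Let $N_a$ count the plays of $a$ at $x$. Then $\sum_a\mathbb E_0N_a=T/M$ and $\mathrm{KL}(P_0\|P_a)\le4h^2\mathbb E_0N_a$. By the inequalities of Pinsker and Jensen, every round $t$ has
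$$\frac1K\sum_aP_a(a_t=a\mid x_t=x)\le\frac1K+\sqrt{\frac{2h^2T}{MK}}\le\frac34.\qquad∎$$

**Lower bound.** For the bias term, take $\mathcal F=\{1/2\}$, $h=\sqrt{K\beta}$, and $M$ large. Then $b=\beta$, and Lemma 9 gives regret at least $\sqrt{K\beta}\,T/4$.

For the variance term, write $c=\mathrm{comp}$ and set
$$N_1=\frac{cK^{2\kappa}T^{1-\rho}}{\ln(2K)},\qquad M=\lfloor N_1/K\rfloor,\qquad h=\tfrac18\sqrt{MK/T}.$$
Let $\mathcal F$ be the convex hull of the mean functions in Lemma 9. Then $b=0$, and the regret is at least $\sqrt{N_1T}/46$.

To verify Assumption 1, fix $n$ and put $u=\sqrt{c/n^\rho}\le\sqrt{\xi(n)}$. Then
$$n\xi(n)=c^{1/\rho}u^{-p}\ln(en).\tag{8}$$
Round each value of $f-1/2$ down to a multiple of $u$. With $s=\lfloor h/u\rfloor\le\sqrt n$, there are at most $\binom{K+s}s^M$ outcomes. Let $q=\min\{1,p\}=2\kappa/\rho$. The log-size of this cover is at most
$$M\min\{K,s\}\ln(K+s)\le MK^{1-q}(h/u)^p\ln(2K)\ln(en).$$
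Since $MK\le N_1$, $h\le\sqrt{N_1/T}$ and $1+p/2=1/\rho$,
$$MK^{1-q}h^p\ln(2K)\le N_1^{1/\rho}K^{-q}T^{-p/2}\ln(2K)\le c^{1/\rho}.$$
By (8), Assumption 1 holds. Taking the harder of the two instances proves the lower bound.

**Upper bound.** By Theorem 2, it suffices to attain the exponent $\rho/2$. We may assume $T\ge K$, as the bound is otherwise trivial. We replace Fit by a variant of disagreement-based regression (Amortila et al., 2024). Put
$$\epsilon_\circ=\sqrt{\xi(\lceil T/K\rceil)},\qquad d_\circ=K\lceil T/K\rceil\epsilon_\circ^2,\qquad\gamma=12\epsilon_\circ.$$
We verify (3) and (4) with $d_\circ$ in place of $d_\star$, allowing larger constants and one more power of $\Lambda$.

If $\epsilon<3\gamma$, return $I=\emptyset$. Then (4) is trivial, and (3) holds because $d_\circ\ge T\epsilon_\circ^2$.

Otherwise return $I=[n]$, with $\hat\mu$ chosen as follows. If $v$ points are shattered at scale $3\epsilon_\circ$, the Varshamov–Gilbert bound gives $e^{v/8}$ functions at pairwise empirical distance at least $3\epsilon_\circ$. So Assumption 1 implies $v\le8d_\circ/K$.

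By Alon et al. (1997), a $[0,1]$-valued class with fat-shattering dimension $v$ at scale $\gamma/4$ has, on any $n$ points, a supremum-norm $\gamma$-cover of log-size at most $C(1+v)\ln^2(en/\gamma)$. Thus $\mathcal C$ has such a cover $\mathcal N$ with $\ln|\mathcal N|\le C\Lambda^2d_\circ/K$.

For $w,w'\in\mathcal N$, define $\Delta=\Delta_{w,w'}$ by $\Delta_i=\operatorname{sign}(w_i-w'_i)(|w_i-w'_i|-2\gamma)_+$. With the convention $0/0=0$, let $\hat\mu\in\mathcal N$ minimize
$$\mathrm{score}(w)=\max_{w'}\frac{\langle w-y,\Delta\rangle-\gamma\|\Delta\|_1}{\|\Delta\|}.$$

Fix $c\in\mathcal C$, and choose $w_0\in\mathcal N$ within $\gamma$ of it. Put
$$\Gamma=\|c-\mu\|+\max_{w,w'}\frac{|\langle y-\mu,\Delta\rangle|}{\|\Delta\|}.$$
Every $\Delta$ satisfies $|\langle w_0-y,\Delta\rangle|\le\gamma\|\Delta\|_1+\Gamma\|\Delta\|$. Hence $\mathrm{score}(\hat\mu)\le\mathrm{score}(w_0)\le\Gamma$.

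For $\Delta=\Delta_{\hat\mu,w_0}$ we have $\langle\hat\mu-w_0,\Delta\rangle=\|\Delta\|^2+2\gamma\|\Delta\|_1$. This gives $\mathrm{score}(\hat\mu)\ge\|\Delta\|-\Gamma$, and so $\|\Delta\|\le2\Gamma$.

Finally, $(|\hat\mu_i-\mu_i|-\epsilon)_+\le|\Delta_i|+|c_i-\mu_i|$. By the sub-Gaussian maximal inequality, the left side of (4) is at most
$$9\,\mathbb E\Gamma^2\le18\|c-\mu\|^2+C\Lambda^2d_\circ/k.$$

The arguments from Lemma 4 onward use only (3), (4), the random permutation, and the fact that $I$ does not depend on $y$. They now give regret $O(\sqrt{Kb}\,T)+\tilde O(\sqrt{d_\circ T})$, and $\sqrt{d_\circ T}=\tilde O(K^{\rho/2}\sqrt{T^{2-\rho}\mathrm{comp}})$. ∎

### E.2 Proof of Theorem 4

We hide the true model behind a fixed convex set that answers every query. Here $1<p<2$. For large $K$, set
$$w=\lfloor K^{p-1}\rfloor,\quad M=\lfloor w/32\rfloor,\quad T=MK,\quad\ell=\lceil\ln^2K\rceil,\quad h=1/(4\ell).$$

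**The instance.** There are $M$ clusters, each containing $Kw$ experts. A context is a uniform cluster together with a uniform ordered partition of its experts into $K$ groups of size $w$. Let $\phi(x,a)\in\{0,1\}^{MKw}$ be the indicator of group $a$, and let $f_\theta=\frac12+h\langle\theta,\phi\rangle$.

Mark one uniform expert independently in each cluster, and let $\theta^*$ be the indicator of the marks. Rewards are Bernoulli with mean $f_{\theta^*}$. Define
$$\Theta_0=\Big[0,\frac{16}{Kw}\Big]^{MKw}+\{\theta\ge0:\|\theta\|_1\le\ell\},\qquad\mathcal F=\{f_\theta:\theta\in\operatorname{conv}(\Theta_0\cup\{\theta^*\})\}.$$
This class is convex, contains the true model, and takes values in $[0,1]$.

**Entropy.** The parameter set lies in the sum of a box, a simplex, and the segment $[0,\theta^*]$. Fix $P$ and $u\le1$. By Sudakov's inequality, the functions $\langle\theta,\phi\rangle$ with $\|\theta\|\le r$ have entropy at most $Cr^2w/u^2$. The following bounds omit a factor $C\ln(eK/u)$.

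- The box has entropy at most $w/(Ku^2)$ by Sudakov's inequality, and at most $Kw^2$ by its dimension. The geometric mean with weights $p/2$ and $1-p/2$ is $K^{1-p}w^{2-p/2}u^{-p}\le w^{1-p/2}u^{-p}$.
- After scaling by $h$, the simplex lies in the unit $\ell_1$ ball, so Maurey's sampling argument gives entropy at most $u^{-2}$. Alternatively, encode the at most $\sqrt w/u$ coordinates above $u/\sqrt w$ and apply Sudakov's inequality to the rest. This gives $\sqrt w/u$. The geometric mean with weights $p-1$ and $2-p$ is $w^{1-p/2}u^{-p}$.
- The segment has entropy at most one.

By (8), Assumption 1 holds with $\mathrm{comp}=(Cw^{1-p/2}\ln K)^\rho$. The proposed guarantee would therefore give $\mathbb ER_T\le\tilde O(K^{\kappa'-\kappa_0}T)$. We show that $\mathbb ER_T\ge hT/4$ for some $\theta^*$, which is a contradiction for large $K$.

**A simulated run.** Answer all queries by minimizing over $\Theta_0$, with a fixed rule for ties, and enforce the polynomial limit on the number of queries. An expert is *hit* when its group is played. It is *heavy* once it has been hit $\ell$ times.

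Let $\mathcal E$ be the event that the contexts admit no choice of arms making $K$ experts of one cluster heavy. With probability $1-o(1)$, every cluster appears at most $2K$ times. Condition on such a sequence of clusters. Fix a cluster, $K$ of its experts, and the arms played at its appearances.

The total number of hits is then a sum of at most $2K$ independent hypergeometric variables of mean one. It reaches $K\ell$ with probability at most $e^{2K(e-1)-K\ell}$. There are $e^{O(K\ln K)}$ choices of cluster, experts and arms, so $\Pr(\mathcal E)=1-o(1)$.

Now fix a cluster and the marks in the other clusters. Compare the law in which a given expert is marked with the law in which this cluster has no mark. Each hit of that expert multiplies the likelihood ratio by $1\pm2h$. Up to and including the $\ell$-th hit, the ratio stays in $[1/2,2]$.

Condition on contexts in $\mathcal E$, change measure at that hit, and average over the expert. The marked expert becomes heavy with probability at most $2K/(Kw)=2/w$. Hence some marked expert becomes heavy with probability at most $1/16+o(1)$.

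**The answers are valid.** Given the simulated history, the marks are independent, because the likelihood factors over clusters. While each cluster has fewer than $K$ heavy experts, any expert that is not heavy has posterior probability at most
$$\frac2{(Kw-K)/2}\le\frac8{Kw}.$$

Consider a query at such a time, with answer $\hat\theta$. Let $v$ be the negative gradient of its loss at $\hat\theta$. Optimality over $\Theta_0$ gives
$$\langle v,\hat\theta\rangle=\max_{\theta\in\Theta_0}\langle v,\theta\rangle=\frac{16}{Kw}\|v_+\|_1+\ell\|v_+\|_\infty.$$

Let $X$ be the sum of $v_+$ over the marked experts that are not heavy. Conditionally on the history, $X$ is a sum of independent terms in $[0,\|v_+\|_\infty]$, and $\mathbb EX\le8\|v_+\|_1/(Kw)$. The Chernoff bound gives $X\le2\mathbb EX+\ell\|v_+\|_\infty$ except with probability $e^{-\ell}$.

If this bound holds and no marked expert is heavy, then $\langle v,\theta^*\rangle\le\langle v,\hat\theta\rangle$. So $\hat\theta$ is also optimal over $\mathcal F$. Since $e^{-\ell}$ is smaller than every inverse polynomial in $K$, a union bound covers all queries.

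**Conclusion.** Let the true oracle return the simulated answer whenever that answer is optimal over $\mathcal F$. With probability at least $1/2$, the true run coincides with the simulated run and no marked expert becomes heavy. The best arm is then played fewer than $M\ell$ times. Averaging over $\theta^*$,
$$\mathbb ER_T\ge\tfrac12h(T-M\ell)\ge hT/4.\qquad∎$$
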